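\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\oB}{\mathsf{B}}
\newcommand{\oD}{\mathsf{D}}
\newcommand{\oE}{\mathsf{E}}
\newcommand{\oI}{\mathsf{I}}
\newcommand{\Ball}{\mathsf{B}_{\rm all}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Computational Price of End-to-End Training\\ for Multi-Step Retrieval-Augmented Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
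Retrieval-augmented models are often trained from final answers alone. Statistical analyses show that the number of examples needs to grow only logarithmically with the data-store size $N$, but they assume exact minimization of a non-convex objective. We determine what polynomial-time training can achieve when a predictor combines a constant number of linear retrievals, the evidences have random contents, and the labels are noisy. With $N^\alpha$ examples, where $k<\alpha<k+1$, the optimal excess risk converges to an explicit value determined by $k$, the noise rate and the predictor's truth table. In particular, the exponent of $N$ needed for vanishing excess risk equals the \emph{leap} of the predictor. It is $1$ for voting and for chains of adaptive lookups, $2$ for testing two retrieved facts for equality, and $H$ for a modular sum of $H$ facts. The upper bound holds for every feature distribution. The lower bound holds for nearest-neighbor retrieval among Gaussian keys, against all polynomial-time learners, under the circular learning with errors assumption used in fully homomorphic encryption.
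\end{abstract}

\section{Introduction}

A \emph{retrieval-augmented model} (RAM) answers a question in two stages. A \emph{retriever} selects evidences from a data-store, and a \emph{predictor} turns them into an answer. Datasets seldom record which evidences are the right ones, so both components are commonly trained end to end. Such training is known to be hard to start, and practical systems first pre-train the retriever on an auxiliary task \cite{lee,guu}.

Statistical theory does not explain this difficulty. Basu, Rawat and Zaheer \cite{basu} bound the excess risk of a jointly trained RAM, and their generalization term is only logarithmic in the data-store size $N$. Their result concerns an exact empirical risk minimizer, and they leave multi-step retrieval and updatable data-stores open. Several basic questions remain. How much data does a \emph{polynomial-time} method need as the data-store grows? Does every further retrieval raise this cost? How does the predictor affect the difficulty of training the retriever? Could a better objective remove the difficulty?

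We answer these questions in a model with any constant number of retrievals and an arbitrary predictor. Efficient training needs a power of $N$ examples, and the exponent can be read from the predictor's truth table. On the same tasks, an arbitrarily small power suffices if either the running time is unlimited or the right evidences are labeled.

Our contributions are as follows:
\begin{itemize}
\item We give a polynomial-time joint training method and bound its excess risk for every distribution of features (Sec.~\ref{sec:upper}).
\item We prove a matching lower bound for all polynomial-time learners under circular LWE (Sec.~\ref{sec:lower}). The reduction is a Markov chain on the data-store whose transitions are computed under encryption.
\item We deduce the limiting excess risk at every non-integer sample exponent (Sec.~\ref{sec:final}) and evaluate it for several types of multi-step question (Sec.~\ref{sec:examples}).
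\end{itemize}

\section{Problem setup}\label{sec:setup}

Fix a number of retrievals $H\ge1$, an alphabet size $K\ge2$, a finite label set $\YC$ and a rational noise rate $\eta\in(0,1)$. These are known to the learner, and all constants may depend on them.

An input $X$ consists of a question and a data-store of $N$ evidences. Its distribution is arbitrary, so the data-store may be fixed or may change between examples. The question has $H$ sub-questions. Reading evidence $j$ for sub-question $h$ yields a \emph{sub-answer} $v_{h,j}\in[K]$. We take the sub-answers to be independent, uniform and independent of $X$. Thus a sub-answer does not itself reveal whether its evidence is relevant.

\medskip\noindent\textbf{Retriever model.} The learner observes rational features $\psi_h(X,j)\in\R^p$ of norm at most $1$, where $p\ge2$. A retriever with parameter $\theta$ returns an index maximizing $\ip{\theta}{\psi_h(X,j)}$. This includes bilinear dual encoders. Each sub-question has one relevant evidence $J_h=J_h(X)$. There are unknown $\theta_h^*$ of norm at most $1$ such that, almost surely,
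\begin{equation}\label{eq:margin}
\ip{\theta_h^*}{\psi_h(X,J_h)-\psi_h(X,j)}\ge\gamma\qquad\text{for all }j\ne J_h .
\end{equation}
The known margin $\gamma\in(0,1]$ enters our bounds only through $\log(2/\gamma)$.

\medskip\noindent\textbf{Predictor model.} Write $V_h=v_{h,J_h}$, so that $V=(V_1,\dots,V_H)$ is uniform on $[K]^H$. The true predictor is an unknown function $g:[K]^H\to\YC$. The label $Y$ equals $g(V)$, except that it is independently replaced by a uniform element of $\YC$ with probability $\eta$. Adaptive retrieval is the case where $g$ is a decision tree, with earlier sub-answers selecting the next sub-question.

\medskip\noindent\textbf{End-to-end learning and excess risk.} A learner receives $n$ independent examples $(X,v,Y)$, without the indices $J_h$. It outputs a prediction $\hat Y$ for a new pair $(X,v)$, and need not use a RAM to do so. It is \emph{efficient} if it runs in time polynomial in the length of its input. Averaging over all randomness, its excess risk is
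\[
\Delta=\PP(\hat Y\ne Y)-\PP(g(V)\ne Y)=(1-\eta)\,\PP(\hat Y\ne g(V)).
\]

\medskip\noindent\textbf{The Gaussian task.} Draw uniformly random orthonormal vectors $u_1,\dots,u_H\in\R^d$ once. In each example, draw keys $z_1,\dots,z_N\sim\mathcal N(0,I_d)$ and uniform queries $x_1,\dots,x_H\in[-1,1]$, all independently, and set
\[
J_h=\arg\min_j|\ip{u_h}{z_j}-x_h|.
\]
The learner sees the keys and queries to $N$ bits of precision. The score $2x_h\ip{u_h}{z_j}-\ip{u_h}{z_j}^2$ is linear in $(x_hz_j,z_jz_j^\top)$, so these are linear retrievers with $p=d+d^2$.

\section{Efficient joint training and excess risk}

\subsection{Excess risk decomposition}

Suppose that we learn retrievers $\hat J_h$ for $h$ in a set $A\subseteq[H]$, and apply a function $f$ to the sub-answers they return. Then
\begin{equation}\label{eq:decomp}
\Delta\le\underbrace{(1-\eta)\,\PP\big(g(V)\ne f(V_A)\big)}_{\text{predictor error}}+\underbrace{\sum_{h\in A}\PP(\hat J_h\ne J_h)}_{\text{retriever error}} .
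\end{equation}
The next definition identifies the set $A$ that can be learned from a given amount of data.

\begin{definition}[Closed sets and leap]\label{def:leap}
Let $k\ge0$ be an integer. A set $A\subseteq[H]$ is \emph{$k$-closed} if $V_S$ is independent of $(g(V),V_A)$ for every $S\subseteq[H]\setminus A$ with $|S|\le k$. Let $A_k$ be the smallest $k$-closed set, which exists by Lemma~\ref{lem:closed}. Put
\[
e_k(g)=\min_f\PP\big(g(V)\ne f(V_{A_k})\big),\qquad \mathrm{Leap}(g)=\min\{k:e_k(g)=0\}\le H .
\]
\end{definition}

The leap comes from work on learning sparse functions \cite{abbe,jms}. We use the version of \cite{jms}, which allows arbitrary transformations of the label.

\subsection{Upper bound}\label{sec:upper}

\begin{proposition}\label{prop:upper}
For every $k\ge0$ there are a constant $C$ and an efficient learner with the following property. For every task of Sec.~\ref{sec:setup} and every $\varepsilon\in(0,1/2)$,
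\[
n\ge N^k\Big(\frac{p\log(2/\gamma)}{\varepsilon}\Big)^{C}\quad\text{implies}\quad\Delta\le(1-\eta)\,e_k(g)+\varepsilon .
\]
\end{proposition}

The learner trains at most $k$ retrievers at a time. It correlates the label with a product of at most $k$ sums over the data-store. Irrelevant evidences contribute nothing to the mean of this statistic, and its variance is $O(N^k)$. Averaging it provides the cuts for an ellipsoid method.

\subsection{Lower bound}\label{sec:lower}

For a secret $s\in\Z^m$, a \emph{learning with errors} (LWE) sample \cite{regev} is a vector $(a,\ip as+e)\in\Z_q^{m+1}$ with $a$ uniform and $e$ small. The circular assumption says that such samples look uniform even after an encryption of $s$ under itself is published. It is the usual basis of lattice-based fully homomorphic encryption \cite{gentry,gsw,mv}, and is not known to follow from plain LWE. The encryption scheme is recalled in App.~\ref{app:prelim}.

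\begin{assumption}[Circular LWE]\label{ass:lwe}
For every constant $C$ and all large $m$, there are a modulus $q\in[m^C,2^m]$, a distribution of secrets on $\{-m,\dots,m\}^m$, and a distribution of integer errors bounded by $q/m^C$, for which the following holds. Given GSW encryptions of the bits of $s$ under $s$, every polynomial-size circuit family has advantage $o(1)$ in distinguishing polynomially many further LWE samples from uniform vectors.
\end{assumption}

\begin{proposition}\label{prop:lower}
Suppose that Assumption~\ref{ass:lwe} holds. Fix $g$, an integer $k\ge0$, and reals $0<\alpha<k+1$ and $\beta>0$. On the Gaussian task with $d=\lceil N^\beta\rceil$, every efficient learner with $n\le N^\alpha$ has
\[
\Delta\ge(1-\eta)\,e_k(g)-o(1)\qquad\text{as }N\to\infty,
\]
even if it knows $g$.
\end{proposition}

We outline the proof. Consider a reference model whose label depends only on the retrievals in $A_k$, and let $\mu$ be the likelihood ratio of a real example against it. Let $\Ball$ smooth every hidden coordinate $\ip{u_h}{z_j}$, $h\notin A_k$, at a scale that is a small negative power of $N$. This spreads each retrieval over almost $N$ evidences, which shrinks its effect to about $N^{-1/2}$. Since $A_k$ is $k$-closed, only products of at least $k+1$ such effects survive. Hence $\Ball\mu-1$ has size about $N^{-(k+1)/2}$, and $N^\alpha$ examples cannot statistically distinguish $\mu$ from
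\[
1+\mu-\Ball\mu .
\]

It remains to show that this density is computationally indistinguishable from $1$. Homomorphic evaluation lets us redraw one key, undetectably, with any rapidly oscillating periodic bias along the hidden direction. The bias may depend on the secret and on all the other keys. Drawing each key once in this way leaves an error of about $N^{-1/2}$, which is too large when $k\ge1$. We therefore revisit the keys many times. The smooth error left at one key oscillates as a function of the \emph{other} keys, and we cancel it when those keys are updated. The cancellation is the identity \eqref{eq:identity}.

\subsection{Final excess risk bound}\label{sec:final}

\begin{theorem}[Excess risk of efficient joint training]\label{thm:main}
Suppose that Assumption~\ref{ass:lwe} holds. Fix a predictor $g$ and a non-integer $\alpha>0$. For every sufficiently small $\beta>0$, consider the Gaussian task with $d=\lceil N^\beta\rceil$ and $n=\lfloor N^\alpha\rfloor$. Then
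\[
\min_{\text{\rm efficient learners}}\ \limsup_{N\to\infty}\Delta=(1-\eta)\,e_{\lfloor\alpha\rfloor}(g).
\]
In particular, an efficient learner can achieve $\Delta\to0$ if and only if $\alpha>\mathrm{Leap}(g)$. In contrast, $\Delta\to0$ is achievable for every such $\alpha$ with unlimited running time, and also efficiently if the training examples include $J_1,\dots,J_H$.
\end{theorem}

\subsection{Illustrative examples}\label{sec:examples}

\noindent\textbf{Voting.} If $g$ is the majority of an odd number of bits, every $V_h$ is correlated with $g(V)$. The leap is $1$.

\medskip\noindent\textbf{Chains of lookups.} Let $g$ be a non-constant decision tree whose nodes ask distinct sub-questions. Suppose that $g$ is still non-constant after $V_A$ is fixed. In the restricted tree, take a deepest node whose subtree is non-constant. Its sub-answer changes the conditional law of $g(V)$, so $A$ is not $1$-closed. Hence the leap is $1$ at every constant depth.

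\medskip\noindent\textbf{Comparisons and sums.} The predictor $\one[V_1=V_2]$ asks whether two retrieved facts agree, and has leap $2$. The sum $V_1+\dots+V_H$ modulo $K$ has leap $H$. If $k$ divides $H$ and the label also reports the running total after every $k$ terms, the leap falls to $k$. This quantifies the value of supervising intermediate results.

\medskip\noindent\textbf{Several plateaus.} For $g(V)=(V_1,\,V_2\oplus V_3,\,V_4\oplus V_5\oplus V_6)$, the values $e_0,\dots,e_3$ are $\frac78,\frac34,\frac12,0$. The optimal risk drops near $n=N$, $N^2$ and $N^3$, and is asymptotically flat in between.

\subsection{Connections with prior end-to-end training}

Proposition~\ref{prop:lower} does not restrict the objective or the architecture. It covers every polynomial-time implementation of marginal likelihood training \cite{guu,sachan}, distillation from the predictor \cite{izacard}, and the expected-loss objective of \cite{basu}. Within our model, a smaller exponent requires further information, such as labeled evidences, intermediate answers, or a pre-trained retriever that shortens the candidate list.

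\section{Discussion and related work}

\noindent\textbf{Statistical analyses.} Logarithmic dependence on the number of candidates is known for RAMs \cite{basu}, multiple-instance learning \cite{sabato} and transformers \cite{yang}. Vural et al.\ \cite{vural} analyze a few gradient steps on a recall task and ask for stronger computational lower bounds. Theorem~\ref{thm:main} shows that for retrieval, the gap between statistical and efficient sample complexity can be any integer power of $N$.

\medskip\noindent\textbf{Learning from weak supervision.} Simulating statistical queries from weak labels is an established method \cite{blum,fotakis}, as is learning halfspaces by statistical queries without a polynomial margin \cite{dunagan}. Our upper bound combines these ideas while tracking the exponent of $N$. The main new work is the lower bound.

\medskip\noindent\textbf{Compositional tasks.} The leap governs the dependence on the ambient dimension when sparse functions are learned by gradient or statistical queries \cite{abbe,jms}. Wang et al.\ \cite{wang} prove a statistical query lower bound exponential in the number of hops for composing permutations. These results concern restricted classes of algorithms. We know of no earlier result that determines the sample exponent of multi-step retrieval for all efficient learners.

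\medskip\noindent\textbf{Hardness from lattices.} Gaussians with a hidden periodic direction are the subject of continuous LWE \cite{bruna}, and we generate them by the method of Gupte, Vafa and Vaikuntanathan \cite{gupte}. Using homomorphic evaluation to encrypt arbitrary functions of the key is an idea of Barak et al.\ \cite{barak}. Diakonikolas et al.\ \cite{diak} obtain a quadratic statistical query gap for contaminated regression by comparing a discrete model with a smooth one, and we make a similar comparison. The new ingredient here is the Markov chain, which makes the gaps from separate retrievals multiply within a reduction.

\section{Conclusion}

We determined the limiting excess risk of efficient end-to-end training for a class of multi-step RAMs. The predictor's leap sets the power of the data-store size that training requires. Our results assume independent uniform sub-answers and constant $H$, and we have not optimized the polynomial in $p$. The lower bound also uses positive label noise, fresh keys in each example, and circular security. It would be valuable to remove any of these three conditions.

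\appendix
\section{Preliminaries}\label{app:prelim}

A quantity is \emph{negligible} if it is $O(N^{-C})$ for every constant $C$. We write $\varphi$ for the standard Gaussian density and $\hat f(\zeta)=\int f(t)e^{-2\pi\mathrm{i}\zeta t}dt$. We use two published results.

\begin{theorem}[Shallow-cut ellipsoid method {\cite[Sec.~3.3]{gls}}]\label{thm:gls}
Let $\mathcal K$ be an unknown ball of radius $\gamma/2$ contained in $\{\|\theta\|\le2\}\subset\R^p$. There is an oracle-polynomial-time algorithm that, in each round, outputs a rational center $\theta$ and matrix $\Sigma\succ0$ with $\mathcal K\subseteq\{\theta':(\theta'-\theta)^\top\Sigma^{-1}(\theta'-\theta)\le1\}$. It continues whenever it receives a rational $c\ne0$ such that
\[
\ip c{\theta'-\theta}\ge-\frac{\sqrt{c^\top\Sigma c}}{p+1}\qquad\text{for all }\theta'\in\mathcal K .
\]
This can happen for at most $\mathrm{poly}(p,\log(2/\gamma))$ rounds.
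\end{theorem}

Put $\bar s=(-s,1)$, so that an LWE sample $c$ satisfies $\ip c{\bar s}=e$ modulo $q$. A \emph{GSW encryption} of a bit $b$ consists of one fresh sample for each $i\in[m+1]$ and $0\le l<\log_2q$, with $2^lb$ added to its $i$-th coordinate.

\begin{theorem}[Bootstrapping with polynomial error \cite{gentry,gsw,bv}]\label{thm:fhe}
There are an absolute constant $C_0$ and a polynomial-time algorithm with the following property. Let $B\ge1$ and $Bm^{C_0}\le q\le2^m$. Given GSW encryptions of the bits of $s$ under $s$ with errors at most $B$, and a Boolean circuit computing $F(s)\in\Z_q$, it outputs $c\in\Z_q^{m+1}$ with $\ip c{\bar s}$ within $Bm^{C_0}$ of $F(s)$ modulo $q$.
\end{theorem}

This result is usually stated for one output bit. To get the form above, take from the encryption of the $l$-th output bit the vector indexed by $(m+1,l)$, and sum over $l$.

\section{Derivations of main result}

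We first prove the upper bound. The lower bound then occupies App.~\ref{app:periodic}--\ref{app:joint}.

\subsection{Learning the retrievers and the predictor}

\begin{lemma}\label{lem:closed}
The set $A_k$ exists and is a disjoint union of sets $S_1,\dots,S_b$ of size at most $k$ with the following property. For each $i$, put $A=S_1\cup\dots\cup S_{i-1}$. There are a $\{0,1\}$-valued function $\chi$ and mean-zero functions $\chi_h:[K]\to[-1,1]$ such that
\[
c_i:=\E\Big[\chi(Y,V_A)\prod_{h\in S_i}\chi_h(V_h)\Big]\ne0 .
\]
\end{lemma}

\begin{proof}
For disjoint $A$ and $S$, the difference
\begin{equation}\label{eq:diff}
\PP(Y=y,V_A=a_A,V_S=a_S)-K^{-|S|}\,\PP(Y=y,V_A=a_A)
\end{equation}
is $1-\eta$ times the same difference with $g(V)$ in place of $Y$. Start with $A=\emptyset$. While $A$ is not $k$-closed, add to it a smallest set $S$ for which some difference \eqref{eq:diff} is nonzero. Let $\chi$ indicate $(y,a_A)$, and let $\chi_h(v)=\one[v=a_h]-1/K$. Expand the product. The differences for proper subsets of $S$ vanish, so the expectation equals \eqref{eq:diff}.

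The process ends at a $k$-closed set. Let $A'$ be any $k$-closed set containing the current $A$. If $S_i\setminus A'$ were nonempty, the product of its factors would have mean zero and be independent of the other factors, giving $c_i=0$. By induction, the final set is contained in every $k$-closed set.
\end{proof}

\begin{lemma}\label{lem:sq}
Fix $h$ and $\varepsilon\in(0,1)$. A retriever with $\PP(\hat J_h\ne J_h)\le\varepsilon$ can be found in polynomial time from estimates of $\E\,Q(X,J_h)$ with error at most $\varepsilon/(16p^3)$. The number of estimates is $\mathrm{poly}(p,\log(2/\gamma))$. The functions $Q$ are chosen adaptively, are efficiently computable, and take values in $[-1,1]$.
\end{lemma}

\begin{proof}
Drop the index $h$, and apply Theorem~\ref{thm:gls} to the ball $\mathcal K$ of radius $\gamma/2$ around $\theta^*$. Given $(\theta,\Sigma)$, compute a rational matrix $L$ with $\Sigma\preceq LL^\top\preceq4\Sigma$. To do so, take a triangular factorization of $\Sigma$ and round its diagonal factor up to powers of $4$.

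Let $\hat J$ be the index retrieved by $\theta$. Let $w$ be $L^\top(\psi(X,J)-\psi(X,\hat J))$, scaled to have $\|w\|_\infty=1$, with $w=0$ if $\hat J=J$. Every $\theta'\in\mathcal K$ equals $\theta+L\zeta$ for some $\|\zeta\|\le1$. By \eqref{eq:margin}, $\theta'$ scores $J$ at least as high as $\hat J$, while $\theta$ does the opposite. Hence $\ip\zeta w\ge0$.

Estimate every coordinate of the $2p$ vectors $M_{i,\pm}=\E[\max(\pm w_i,0)\,w]$. Each estimated vector has Euclidean error at most $\varepsilon/(16p^2)$, and
\[
\PP(\hat J\ne J)\le\E\|w\|^2=\sum_i(M_{i,+}-M_{i,-})_i .
\]
If all estimates have norm at most $\varepsilon/(4p)$, the right side is at most $\varepsilon$, and we return $\theta$. Otherwise take an estimate $\tilde M$ of larger norm and set $c=L^{-\top}\tilde M$. Then
\[
\ip c{\theta'-\theta}=\ip{\tilde M}\zeta\ge-\frac{\varepsilon}{16p^2},\qquad \sqrt{c^\top\Sigma c}\ge\frac{\|\tilde M\|}2\ge\frac\varepsilon{8p}.
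\]
Thus $c$ is a valid cut, and Theorem~\ref{thm:gls} bounds the number of rounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
First suppose that $g$ is known. In stage $i$ we learn the retrievers in $S_i$, each to error $\varepsilon_i$. Let $A$ be the set learned earlier, and let $\hat V_A$ be the sub-answers that its retrievers return. For $h\in S_i$ and a query $Q$, define
\[
Z=\frac{\chi(Y,\hat V_A)}{c_i}\Big(\sum_j\chi_h(v_{h,j})Q(X,j)\Big)\prod_{h'\in S_i\setminus\{h\}}\Big(\sum_j\chi_{h'}(v_{h',j})\Big).
\]
Condition on $X$. The sums are independent and each has second moment at most $N$, so $\E Z^2\le N^k/c_i^2$. When the sums are expanded, any term involving an irrelevant evidence has mean zero. Hence $\E[Z\mid X]=Q(X,J_h)$ if all retrievals in $A$ are correct, and $|\E[Z\mid X]|\le1/|c_i|$ always.

Set $\varepsilon_b=\varepsilon/(4H)$ and $\varepsilon_{i-1}=c\,\varepsilon_i/p^3$ for a small constant $c$. The bias of $Z$ is then at most $\varepsilon_i/(32p^3)$. Answer each query of Lemma~\ref{lem:sq} by averaging $Z$ over fresh examples. By Chebyshev's inequality, $N^k\,\mathrm{poly}(p,\log(2/\gamma),1/\varepsilon)$ examples make all answers valid with probability at least $1-\varepsilon/4$. With the minimizer $f$ of Definition~\ref{def:leap}, inequality \eqref{eq:decomp} gives $\Delta\le(1-\eta)e_k(g)+\varepsilon/2$.

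If $g$ is unknown, run this procedure for each of the constantly many possible predictors, stopping any run that exceeds its time bound. Select among the results using $O(\varepsilon^{-2}\log(1/\varepsilon))$ held-out examples. By Hoeffding's inequality, this adds at most $\varepsilon/2$.
\end{proof}

\subsection{Periodic updates}\label{app:periodic}

Fix the parameters of Proposition~\ref{prop:lower}, and put $A=A_k$. We may assume $A\ne[H]$. Let $m=\lfloor N^\delta\rfloor$, with $\delta>0$ so small that, for large $N$,
\begin{equation}\label{eq:delta}
H(m+1)\le d,\qquad m^{12(H+1)}\le N^{1/5},\qquad N^\alpha(m^{24}/N)^{k+1}=o(1).
\end{equation}
For a secret $s$, define
\[
u=\bar s/\|\bar s\|,\qquad\Omega=m\|\bar s\|\in[m,m^3],\qquad\sigma=(\log N)^2/N .
\]
All estimates below are uniform in $s$. Fix a smooth, efficiently computable probability density $\varrho$ supported in $[1,2]$. A random \emph{frequency} is $\omega=\Omega\xi$ with $\xi\sim\varrho$.

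Consider a state that contains a list of \emph{blocks} in $\R^{m+1}$. A \emph{periodic update} of a block draws $\omega$, chooses a function $f_\omega\ge0$ of period $1/\omega$ and mean $1$, and redraws the block from the density proportional to $\varphi(z)f_\omega(\ip uz)$. The function may depend on $s$, $\xi$ and the current state. The update is \emph{efficient} if $f_\omega$ has total variation $\mathrm{poly}(N)$ over a period and can be evaluated to any inverse-polynomial accuracy in polynomial time.

\begin{lemma}\label{lem:hide}
Start from a state sampled efficiently without $s$. Perform $\mathrm{poly}(N)$ efficient periodic updates, at positions chosen in advance without $s$. Under Assumption~\ref{ass:lwe} with $C$ large enough, the final state is computationally indistinguishable from the one obtained by redrawing those blocks from $\mathcal N(0,I_{m+1})$ instead.
\end{lemma}

\begin{proof}
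We simulate an update from the encrypted secret and one challenge vector. Let $P$ be a large power of $N$.
\begin{enumerate}
\item Draw $\xi$. Build a circuit, with $\xi$, the state and fresh coins hard-wired, that does the following on input $s$. It samples $\vartheta\in[0,1)$ with density $f_\omega(\vartheta/\omega)$ by rejection, up to statistical error $1/P$. It outputs $\lfloor q\lfloor P\vartheta\rfloor/P\rfloor$.
\item Apply Theorem~\ref{thm:fhe} to this circuit, add the challenge vector, and divide by $q$. Add independent uniform noise, from $[0,1/q)$ in each of the first $m$ coordinates and from $[0,1/P)$ in the last. Call the result $c\in(\R/\Z)^{m+1}$.
\item Draw $z\sim\mathcal N(0,I_{m+1})$ conditioned on $m\xi z\equiv c\pmod 1$. Each coordinate is a one-dimensional discrete Gaussian, which can be sampled efficiently.
\end{enumerate}
By Poisson summation, $m\xi z\bmod1$ has density uniformly within a negligible amount of $1$ when $z$ is standard Gaussian. So if $c$ has density $\nu$, step 3 produces the density $\varphi(z)\nu(m\xi z)$, up to negligible statistical error.

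Suppose that the challenge is an LWE sample. The first $m$ coordinates of $c$ are then uniform and independent of $s$, the state, $\xi$ and $\vartheta$. Moreover,
\[
\ip c{\bar s}\equiv\lfloor P\vartheta\rfloor/P+U+e',\qquad|e'|\le m^{C_0+3-C},
\]
where $U$ is uniform on $[0,1/P)$ and independent of the rest. Removing $e'$ changes the law of $c$ by at most $Pm^{C_0+3-C}$. Replacing $\lfloor P\vartheta\rfloor/P+U$ by $\vartheta$ changes it by at most $\mathrm{poly}(N)/P$, by the bound on the variation of $f_\omega$. The last entry of $\bar s$ is $1$, so $c$ now has density $f_\omega(\ip c{\bar s}/\omega)$. Since $m\xi\ip z{\bar s}=\omega\ip uz$, the simulation performs the periodic update.

If the challenge is uniform, then $c$ is within $O(P/q)$ of uniform given the past, and $z$ is correspondingly close to a fresh Gaussian. Choosing first $P$ and then $C$ large makes the total error over all updates $o(1)$ in both cases. A distinguisher for the final states would therefore contradict Assumption~\ref{ass:lwe}.
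\end{proof}

Next we find which densities arise when $\omega$ is averaged out. For bounded, compactly supported $w$, let
\[
(\mathsf P_\omega w)(t)=\sum_{l\in\Z}w(t-l/\omega)-\omega\int w .
\]
This function has period $1/\omega$ and mean zero. Put $\varrho_1(\xi)=\xi\varrho(\xi)$. For $l\ge1$, the variable $l/\xi$ has density $\varrho_1(l/r)/r$ at $r>0$. Therefore
\begin{equation}\label{eq:kernel}
\E_\omega\mathsf P_\omega w=w-\kappa*w,\qquad\kappa(t)=\Omega\kappa_0(\Omega t),\qquad\kappa_0(r)=\int\varrho_1-\frac1{|r|}\sum_{l\ge1}\varrho_1\Big(\frac l{|r|}\Big).
\end{equation}
The function $\kappa_0$ is constant for $|r|<1/2$. By Poisson summation it equals $-\sum_{l\ne0}\hat\varrho_1(lr)$ for $r\ne0$. So it is an even Schwartz function.

If $f$ is a Schwartz function with $\hat f$ supported in $(-\Omega,\Omega)$, then $\int f\,\mathsf P_\omega w=0$ for every $w$ and every $\omega\ge\Omega$. By \eqref{eq:kernel}, $\kappa*f=f$. Hence $\hat\kappa=1$ on $(-\Omega,\Omega)$. In particular $\int\kappa=1$, and every Schwartz seminorm of $\varphi-\kappa*\varphi$ is negligible.

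Let $\oI$ be the identity, and define two operators on bounded functions:
\[
\oE w=\int w\varphi,\qquad\oB w=\kappa*w+\int w\,(\varphi-\kappa*\varphi).
\]
The negligible second term of $\oB$ ensures that, exactly,
\begin{equation}\label{eq:commute}
\oB1=1,\qquad\oB\oE=\oE\oB=\oE .
\end{equation}
Also $\|\oB w\|_\infty=O(\|w\|_\infty)$. The integral kernels of $\oB$, $\oB^2$ and $\oE$ are $O(\Omega)$, with first derivatives $O(\Omega^2)$.

\begin{lemma}\label{lem:one}
Let $c\in(0,1)$ be a constant, and let $w=w_1+w_2$. Suppose that $w_1$ is supported on an interval of length $2\sigma$, that $c-1\le w_1\le1/c$, and that $\|w_2\|_\infty\le N^{-1/4}$. Put $\bar w=w\cdot\one[|t|\le2\log N]$ and $f_\omega=1+\mathsf P_\omega\bar w$. Then $f_\omega\ge0$. After the corresponding periodic update, the block has density $\varphi(z)\big(1+(\oI-\oB)w\big)(\ip uz)$, up to negligible $L^1$ error.
\end{lemma}

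\begin{proof}
Since $2\sigma<1/\omega$, at most one of the points $t-l/\omega$ lies in the support of $w_1$. Thus $f_\omega=O(1)$ and
\[
f_\omega\ge c-O\big(\Omega\sigma+\Omega N^{-1/4}\log N\big)>0 .
\]
The normalizer $\int\varphi f_\omega$ is negligibly close to $1$, and $\E_\omega f_\omega=1+\bar w-\kappa*\bar w$. For $|t|\le\log N$, this differs from $1+(\oI-\oB)w$ by at most $\|w\|_\infty\big(\int_{|r|>\log N}|\kappa|+\|\varphi-\kappa*\varphi\|_1\big)$, which is negligible. Both functions are bounded, and the remaining $t$ have negligible Gaussian measure.
\end{proof}

\subsection{Smoothing one retrieval}

Fix $x\in[-1,1]$ and $a\in[K]$. Let $t_1,\dots,t_N$ be standard Gaussians and $v_1,\dots,v_N$ be uniform in $[K]$, all independent. Put $c_j=\one[v_j=a]-1/K$ and
\begin{equation}\label{eq:lambda}
\lambda_a(t)=\sum_jc_j\,\one[|t_j-x|\le\sigma]\prod_{l\ne j}\one[|t_l-x|>|t_j-x|].
\end{equation}
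Then $(1/K+\lambda_a)_{a\in[K]}$ is always a probability vector. If the nearest point is unique and within $\sigma$ of $x$, this vector indicates the retrieved sub-answer.

Write $\oB_j$ and $\oE_j$ for the operators acting on $t_j$. Let $\oB_S=\prod_{j\in S}\oB_j$, let $\Ball$ be the product over all coordinates, and let $\oD=\sum_j(\oB_j-\oE_j)$. By \eqref{eq:commute}, all these operators commute.

\begin{lemma}\label{lem:smooth}
Fix an index $i$. There is an event that does not involve $t_i$ and has probability $1-O(e^{-\Omega^3})$, on which the following holds for every $t_i\in\R$ and every initial segment $S$ of $[N]$:
\[
|\oB_S\lambda_a|=O(\Omega^4),\qquad|\Ball\lambda_a|\le\frac{\Omega^4}{\sqrt N},\qquad|\oB_S\oD\lambda_a|\le\frac{\Omega^8}{\sqrt N}.
\]
On this event, the three functions are efficiently computable and have variation $\mathrm{poly}(N)$ in $t_i$ on $[-N,N]$. Everywhere, they are bounded by $\exp(O(\Omega\log^2N))$.
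\end{lemma}

\begin{proof}
Choose $\mathsf O_j\in\{\oI,\oB,\oB^2,\oE\}$ for each coordinate, and let $b_j(r)=(\mathsf O_j\one_{[x-r,x+r]})(t_j)$. Each operator integrates against a signed measure of total mass $1$, and $b_j$ is the distribution function of the distance to $x$ under that measure. By Fubini's theorem,
\begin{equation}\label{eq:formula}
\Big(\prod_j\mathsf O_j\Big)\lambda_a=\sum_jc_j\int_{[0,\sigma]}\Pi_{\{j\}}\,db_j,\qquad\text{where }\Pi_T(r)=\prod_{l\notin T}(1-b_l(r)).
\end{equation}
If $\mathsf O_j=\oI$, then $b_j$ is a unit step. Otherwise $b_j(0)=0$, $b_j'=O(\Omega)$ and $b_j''=O(\Omega^2)$. So \eqref{eq:formula} is at most $N(1+O(\Omega\sigma))^N$ in absolute value, which proves the last claim.

\emph{The event.} For $\mathsf O\in\{\oB,\oB^2\}$, let $k_{\mathsf O}(t_j)$ be the corresponding value of $b_j'(0)$. By \eqref{eq:commute}, its mean is $2\varphi(x)$. We require that at most $\Omega^4$ indices have $|t_j-x|\le\sigma$. We also require that the sums
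\[
\sum_jc_j,\qquad\sum_j\big(k_{\mathsf O}(t_j)-2\varphi(x)\big),\qquad\sum_jc_j\big(k_{\mathsf O}(t_j)-2\varphi(x)\big),
\]
taken over any interval of indices, are at most $\Omega^3\sqrt N$ in absolute value. The index $i$ is omitted from the count and from the sums. The count has mean $O(\log^2N)$, and the summands are independent, centered and $O(\Omega)$. The Chernoff and Hoeffding bounds give the stated probability. Restoring $i$, with any value of $t_i$, at most doubles these thresholds.

\emph{First bound.} Take $\mathsf O_j=\oB$ for $j\in S$ and $\mathsf O_j=\oI$ otherwise. For $r\le\sigma$,
\[
\sum_{j\in S}b_j(r)\ge-2\sigma\Omega^3\sqrt N-O(N\Omega^2\sigma^2)\ge-1 .
\]
Hence $0\le\Pi_T=O(1)$ whenever $|T|=O(1)$. The total masses of the measures $|db_j|$ on $[0,\sigma]$ sum to $O(N\Omega\sigma+\Omega^4)=O(\Omega^4)$. The first bound now follows from \eqref{eq:formula}.

\emph{Second bound.} We have $\Pi_{T\cup\{j\}}=\Pi_T+b_j\Pi_{T\cup\{j\}}$ and $\sum_j|b_j|=O(\Omega^4)$. Thus, for $|T|\le1$ and any reals $y_j$,
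\begin{equation}\label{eq:remove}
\Big|\sum_{j\notin T}y_j\Pi_{T\cup\{j\}}\Big|=O\Big(\Big|\sum_jy_j\Big|+\Omega^4\max_j|y_j|\Big).
\end{equation}
Take $S=[N]$ and $y_j=c_jb_j'(r)$. Replacing $r$ by $0$ changes $\sum_jy_j$ by $O(N\Omega^2\sigma)$, so the right side of \eqref{eq:remove} is $O(\Omega^3\sqrt N)$. Integrating over $[0,\sigma]$ gives $|\Ball\lambda_a|=O(\sigma\Omega^3\sqrt N)\le\Omega^4/\sqrt N$.

\emph{Third bound.} For general $S$, let $\epsilon_j(r)=((\oB-\oE)\mathsf O_j\one_{[x-r,x+r]})(t_j)$. Formula \eqref{eq:formula} is affine in each $b_j$, so
\[
\oB_S\oD\lambda_a=\int_0^\sigma\sum_jc_j\epsilon_j'\,\Pi_{\{j\}}\,dr-\sum_lc_l\int_{[0,\sigma]}\sum_{j\ne l}\epsilon_j\,\Pi_{\{j,l\}}\,db_l .
\]
Here $\epsilon_j'(0)=k_{\mathsf O}(t_j)-2\varphi(x)$, with $\mathsf O=\oB^2$ on $S$ and $\mathsf O=\oB$ elsewhere. As above, $\sum_jc_j\epsilon_j'$ and $\sum_j\epsilon_j'$ are $O(\Omega^3\sqrt N)$ on $[0,\sigma]$. By \eqref{eq:remove}, the first integral and each sum over $j\ne l$ are $O(\sigma\Omega^3\sqrt N)$. The total is $O(\sigma\Omega^7\sqrt N)\le\Omega^8/\sqrt N$.

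\emph{Regularity.} Each function is a signed sum of at most $2N$ expressions \eqref{eq:formula}. Their integrands have at most $N$ jumps and polynomially bounded derivatives elsewhere, so numerical integration is efficient. If $\mathsf O_i\ne\oI$, the expression is $\mathrm{poly}(N)$-Lipschitz in $t_i$. If $\mathsf O_i=\oI$, then with $r=|t_i-x|$ it equals
\[
c_i\Pi_{\{i\}}(r)\one[r\le\sigma]+\sum_{l\ne i}c_l\int_{[0,r)\cap[0,\sigma]}\Pi_{\{i,l\}}\,db_l,
\]
which has variation $O(\Omega^4)$.
\end{proof}

\subsection{Joint simulation of all retrievals}\label{app:joint}

We describe an example by its queries, its sub-answers, its label, and independent standard Gaussian blocks $z_{h,j}\in\R^{m+1}$. Let $t_{h,j}$ be the first coordinate of $z_{h,j}$ if $h\in A$, and let $t_{h,j}=\ip u{z_{h,j}}$ otherwise. Let $J_h$ minimize $|t_{h,j}-x_h|$.

Under the \emph{real} law $\PP_1$, the label is generated from $g(V)$ as in Sec.~\ref{sec:setup}. Under the \emph{reference} law $\PP_0$, it is drawn from $\PP_1(Y=\cdot\mid V_A)$ using fresh randomness. The law $\PP_0$ can be sampled without $s$. All densities and $L^1$ norms below are relative to $\PP_0$.

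For an example with label $y$, and $a\in[K]^{A^c}$, put
\[
G(a)=\frac{\PP_1(Y=y\mid V_A,\,V_{A^c}=a)}{\PP_1(Y=y\mid V_A)},\qquad\mu=\sum_aG(a)\prod_{h\notin A}\Big(\frac1K+\lambda_{h,a_h}\Big),
\]
where $\lambda_{h,a}$ is \eqref{eq:lambda} for retrieval $h$. With $c_0=\eta/|\YC|$, both $G$ and $\mu$ take values in $[c_0,1/c_0]$. The density of $\PP_1$ is $G(V_{A^c})$. Almost surely it equals $\mu$ unless some query has no point within distance $\sigma$, an event of negligible probability.

List the $\ell=N|A^c|$ coordinates $t_{h,j}$ with $h\notin A$ as $t_1,\dots,t_\ell$, one retrieval after another. From now on $\Ball$ and $\oD$ range over all of them, and $\oB_{<i}=\oB_1\cdots\oB_{i-1}$. Let $\mathcal G_i$ be the intersection of the events of Lemma~\ref{lem:smooth} over all $h\notin A$ and $a\in[K]$, chosen not to involve $t_i$. On $\mathcal G_i$, for every $t_i$,
\begin{equation}\label{eq:mu}
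|\oB_{<i}\mu|=O(\Omega^{4H}),\qquad|\oB_{<i}\oD\mu|=O\Big(\frac{\Omega^{4H+4}}{\sqrt N}\Big),\qquad|\Ball\mu-1|=O\Big(\Big(\frac{\Omega^4}{\sqrt N}\Big)^{k+1}\Big).
\end{equation}
The first two bounds hold because different retrievals involve disjoint coordinates. For the third, expand
\[
\Ball\mu=\sum_{S\subseteq A^c}\ \sum_{a_S}G_S(a_S)\prod_{h\in S}\Ball\lambda_{h,a_h},
\]
where $G_S$ averages $G$ over the entries outside $S$. Since $A$ is $k$-closed, $G_S=1$ whenever $|S|\le k$. Since $\sum_a\lambda_{h,a}=0$, the terms with $1\le|S|\le k$ vanish. The empty set contributes $1$, and Lemma~\ref{lem:smooth} bounds the rest.

\begin{lemma}\label{lem:chain}
Starting from $\PP_0$, there are $N^2$ efficient periodic updates, at independent uniform positions in $[\ell]$, after which the density is within negligible $L^1$ distance of $1+\mu-\Ball\mu$.
\end{lemma}

\begin{proof}
We follow the path $\mu_\tau=1+\tau(\oI-\Ball)\mu$ from $\tau=0$ to $\tau=1$ in steps of $N^{-2}$. Define
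\[
F_i=\mu_\tau+\oB_{<i}\big(\tau\oD\mu+\ell N^{-2}\mu\big).
\]
We have $\sum_i(\oE_i+\oI-\oB_i)=\ell\,\oI-\oD$ by definition, and $\sum_i(\oI-\oB_i)\oB_{<i}=\oI-\Ball$ by telescoping. Since the operators commute, $\oD\mu_\tau=\tau(\oI-\Ball)\oD\mu$. Therefore
\begin{equation}\label{eq:identity}
\frac1\ell\sum_{i=1}^\ell\Big(\oE_i\mu_\tau+(\oI-\oB_i)F_i\Big)=\mu_\tau-\frac{\oD\mu_\tau}\ell+\frac{(\oI-\Ball)(\tau\oD\mu+\ell N^{-2}\mu)}\ell=\mu_{\tau+N^{-2}} .
\end{equation}
We now construct an update at position $i$ that maps $\mu_\tau$ to the $i$-th summand, up to negligible error.

Work on $\mathcal G_i$, with everything except $t_i$ fixed. Let $x$ be the query of the retrieval containing $t_i$. For $|t_i-x|>\sigma$, the function $\mu$ takes a constant value $\mu^\circ$. Put $\mu_\tau^\circ=1-\tau+\tau\mu^\circ\in[c_0,1/c_0]$. By \eqref{eq:mu}, $\oE_i\mu_\tau=\mu_\tau^\circ+o(1)$. Set
\[
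w=\frac{F_i-\mu_\tau^\circ}{\oE_i\mu_\tau}=\underbrace{\frac{\tau(\mu-\mu^\circ)}{\oE_i\mu_\tau}}_{w_1}+\underbrace{\frac{\tau(1-\Ball\mu)+\oB_{<i}(\tau\oD\mu+\ell N^{-2}\mu)}{\oE_i\mu_\tau}}_{w_2}.
\]
The function $w_1$ is bounded and supported on $[x-\sigma,x+\sigma]$. Also
\[
1+w_1=\frac{1-\tau+\tau\mu+o(1)}{\oE_i\mu_\tau}\ge\frac{c_0^2}2 .
\]
By \eqref{eq:delta} and \eqref{eq:mu}, $\|w_2\|_\infty=O(N^{-3/10})$. So Lemma~\ref{lem:one} applies, and its update is efficient by Lemma~\ref{lem:smooth}. Up to negligible error, this update maps $\mu_\tau$ to
\[
(\oE_i\mu_\tau)\big(1+(\oI-\oB_i)w\big)=\oE_i\mu_\tau+(\oI-\oB_i)F_i .
\]

Outside $\mathcal G_i$ we use $f_\omega=1$. That event has probability $O(e^{-\Omega^3})$, and all functions in \eqref{eq:identity} are $O(e^{\Omega^2})$ everywhere. Its contribution to the $L^1$ error is therefore negligible. The thresholds defining $\mathcal G_i$ may be changed by constant factors, so an approximate test of this event suffices. Likewise, rounding the coordinates to $N$ bits alters a comparison of distances with probability at most $2^{-N}\mathrm{poly}(N)$, which contributes negligibly.

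By \eqref{eq:identity}, an update at a uniform position maps $\mu_\tau$ to within negligible distance of $\mu_{\tau+N^{-2}}$. Markov kernels do not increase the $L^1$ norm of a signed measure, so the errors of the $N^2$ steps at most add up.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $s$, and let $\nu$ be the density produced by Lemma~\ref{lem:chain}. Put $\zeta=(1-\Ball\mu)\one_{\mathcal G_1}$. Then $\|\nu-\mu-\zeta\|_1$ is negligible. Since $\mu\ge c_0$ and $\|\zeta\|_\infty=o(1)$,
\[
(\sqrt\nu-\sqrt\mu)^2\le2|\nu-\mu-\zeta|+2\zeta^2/c_0 .
\]
By \eqref{eq:mu}, the squared Hellinger distance between $\nu$ and $\PP_1$ is $O((\Omega^8/N)^{k+1})$. Squared Hellinger distance is subadditive over products. By \eqref{eq:delta}, $n+1$ independent runs of the chain are thus within total variation $o(1)$ of $n+1$ real examples.

Redrawing a block $z_{h,j}$ with $h\notin A$ from the standard Gaussian preserves $\PP_0$. By Lemma~\ref{lem:hide}, $n+1$ examples from $\PP_1$, with a common random secret, are therefore computationally indistinguishable from $n+1$ examples from $\PP_0$.

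Form the key $z_j$ by concatenating $z_{1,j},\dots,z_{H,j}$, padding with fresh Gaussians to dimension $d$, and applying one uniformly random orthogonal matrix shared by all examples. This turns $\PP_1$ into exactly the Gaussian task. Run the learner on the first $n$ examples and test its prediction on the last. Its error probabilities under the two laws differ by $o(1)$.

Under $\PP_0$, the last label is independent of everything the learner sees, given that example's $V_A$. The error probability is then at least
\[
\min_f\PP_1\big(Y\ne f(V_A)\big)=\PP_1\big(Y\ne g(V)\big)+(1-\eta)\,e_k(g).\qedhere
\]
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:lower} with $k=\lfloor\alpha\rfloor$ gives the lower bound.

For the upper bound, two evidences with hidden coordinates $t,t'$ have scores that differ by $|t-t'|\,|t+t'-2x_h|$. This is at most $r^2$ with probability $O(r)$. Also, all keys have norm at most $N$ except with negligible probability. After the features are rescaled, \eqref{eq:margin} therefore holds with $\gamma=N^{-O(1)}$, outside an event of probability $o(1/n)$ that depends only on $X$ and the hidden directions. Conditioning on its complement changes the law of $n+1$ examples by $o(1)$. Apply Proposition~\ref{prop:upper} with $\varepsilon=1/\log N$ and $p=O(N^{2\beta})$. It needs $N^{k+O(\beta)}\le n$ examples when $\beta$ is small.

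With unlimited time, take a $\gamma/3$-net of the unit ball of size $(9/\gamma)^p$. By \eqref{eq:margin}, it contains an exact retriever for every $h$. Minimize the training error over all predictors and all $H$-tuples from the net. Hoeffding's inequality and a union bound give $\Delta=O(\sqrt{p\log(9/\gamma)/n})+o(1)=o(1)$.

Finally, if the indices $J_h$ are observed, the queries of Lemma~\ref{lem:sq} can be estimated directly, and $g$ can be selected on held-out data. This is efficient and uses $N^{O(\beta)}\le n$ examples.
\end{proof}

\end{document}
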